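# Stable Approximation of Bounded Functions by Quasi-Convex Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S\subset R^d$ be a convex set of diameter one, and let $\Delta(f)$ be the uniform distance from a bounded function $f$ on $S$ to the quasi-convex functions. For $n\ge3$, an operator $T_n$ is constructed which assigns to every such $f$ a polynomial of degree at most $n$ that is quasi-convex on all of $R^d$. Its Lipschitz constant is at most 2, and no smaller bound is possible uniformly in $n$. Its error is at most $\Delta(f)+3\omega(f,\delta_n)$, where $\delta_n=C_d(\log n)^3(\log\log n)^2/n$. Without any continuity assumption, the epigraph of $T_n(f)$ is within Hausdorff distance $(1+\sup f-\inf f)\delta_n$ of the epigraph of the maximal best quasi-convex approximation to $f$. If $d\ge2$ and $S$ has interior points, then there is a bounded quasi-convex function whose graph cannot be approximated by graphs of quasi-convex polynomials to an order better than $(\log n)^2/(n\log\log n)$. The exact power of the logarithm is left open.

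## 1. INTRODUCTION

This article concerns the approximation of an arbitrary bounded function on a bounded convex subset of $R^d$ by quasi-convex polynomials. We show that polynomials of degree $n$ reproduce the maximal best quasi-convex approximation at resolution $1/n$, up to logarithmic factors. They can be selected with the same Lipschitz constant as the best approximation itself. The function need not be continuous or quasi-convex, and the boundary of the set need not be regular. We also show that in two or more variables the constraint strictly slows the approximation of discontinuous functions.

Let $U$ be the closed Euclidean unit ball of $R^d$. Let $S$ be a convex set, normalized so that its diameter is one and $0\in S$; thus $S\subset U$. We write $B$ for the space of bounded real functions on $S$ with the uniform norm $\|\cdot\|$. A function is *quasi-convex* if all its sublevel sets are convex. Let $K$ be the set of quasi-convex functions in $B$, and let $K_n$ be the set of polynomials of total degree at most $n$ which are quasi-convex on $R^d$. For $f\in B$ and $\delta>0$, put

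$$\Delta(f)=\inf\{\|f-k\|:k\in K\},\qquad V(f)=\sup f-\inf f,$$

$$\omega(f,\delta)=\sup\{|f(x)-f(y)|:x,y\in S,\ |x-y|\le\delta\}.$$

We denote by $f_{-\delta}(x)$ and $f_{+\delta}(x)$ the infimum and the supremum of $f$ over $S\cap(x+\delta U)$.

Ubhaya [13] proved that the greatest quasi-convex minorant $\bar f$ of $f$ satisfies

$$\{\bar f<t\}=\operatorname{co}\{f<t\}\qquad\text{for all real }t,\tag{1.1}$$

and that $f'=\bar f+\Delta(f)$ is the maximal best approximation to $f$ from $K$. He also showed that $f\mapsto f'$ has Lipschitz constant 2 and that in general no selection of best approximations does better. The function $f'$ usually has no finite description, and it may be discontinuous. We ask whether a quasi-convex polynomial can take its place without loss of stability and with little loss of accuracy.

Section 3 answers this question, using estimates prepared in Section 2. We construct operators $T_n:B\to K_n$ with Lipschitz constant at most 2 such that

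$$(f')_{-\delta_n}-\delta_nV(f)\le T_n(f)\le f'+\delta_nV(f),\qquad \delta_n=C_d\frac{(\log n)^3(\log\log n)^2}{n}.\tag{1.2}$$

It follows that $\|f-T_n(f)\|\le\Delta(f)+3\omega(f,\delta_n)$. In Section 4, for $d\ge2$ and $S$ with interior points, we show that $\delta_n$ in (1.2) must be at least of order $(\log n)^2/(n\log\log n)$, even if stability is not required. We do not close the gap between these two bounds. In Section 5, we show that the constant 2 cannot be lowered uniformly in $n$. We also show there that, on the sets of Section 4, no convergent linear polynomial method preserves quasi-convexity.

In one variable, a continuous quasi-convex function changes monotonicity at most once, and the comonotone Jackson theorem of Iliev [5] and Newman [9] applies; see [7] for a survey. For convex functions of several variables, the Jackson theorem is due to Shvedov [12], and a second-order estimate on the ball is given in [1]. Convexity survives averaging, whereas quasi-convexity does not, so that a different method is needed here. Qualitative approximation of quasi-convex functions has been studied in economics [6], and rates for approximation of Lipschitz quasi-convex functions by neural networks appear in [10]. Kroó [8] approximated a single convex body by a convex algebraic level surface to order $1/n$. Inequality (1.2) does this, up to logarithms, for a whole nested family of convex sets with one polynomial. Sendov [11] showed that every bounded function on an interval can be approximated by unconstrained polynomials to order $(\log n)/n$ in the Hausdorff distance. For quasi-convex $f$, (1.2) is a shape-preserving counterpart of his theorem, and Section 4 shows that his order is then unattainable. The pairing of a logarithmic Laplace transform with moment inequalities for log-concave measures, which we use in Section 2, is familiar from the entropic barrier of Bubeck and Eldan [4].

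## 2. PRELIMINARIES

This section contains three estimates. The letters $c$ and $C$ denote positive constants depending only on $d$, and $\partial_v$ is the derivative along a unit vector $v$.

We use the following consequence of Borell's lemma [2]; see [3, Theorem 2.4.6]. There is an absolute constant $b$ such that, for every probability measure $\mu$ with a log-concave density and every affine function $Y$,

$$\|Y\|_{L_q(\mu)}\le bq\,\|Y\|_{L_2(\mu)},\qquad q\ge2.\tag{2.1}$$

**PROPOSITION 2.1.** *There are absolute constants $C_0\ge1$ and $\gamma_0>0$ with the following property. Let $\mu$ be a probability measure with a log-concave density, and let $\nu$ be a probability measure with $\nu\le e^\gamma\mu$, where $0<\gamma\le\gamma_0$. If a linear function $X$ has variance $\sigma^2$ under $\mu$, then*

$$|E_\nu X-E_\mu X|\le C_0\gamma\log(1/\gamma)\,\sigma,\qquad \operatorname{Var}_\nu X\ge\sigma^2/2.$$

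*Proof.* Let $\gamma\le e^{-2}$, $Y=X-E_\mu X$, and $g=d\nu/d\mu-1$. Then $-1\le g\le2\gamma$ and $E_\mu g=0$. Hence $|g|\le1$ and $E_\mu|g|\le4\gamma$. Hölder's inequality and (2.1), with $q=\log(1/\gamma)$, give

$$|E_\nu Y|=|E_\mu(Yg)|\le bq\sigma(4\gamma)^{1-1/q}\le4eb\gamma q\sigma.$$

Similarly,

$$|E_\nu Y^2-\sigma^2|\le\|Y\|_{L_4(\mu)}^2\|g\|_{L_2(\mu)}\le32b^2\gamma^{1/2}\sigma^2.$$

These two bounds give the variance estimate when $\gamma_0$ is small. ∎

Let $0<\theta\le1$, and let $H$ be a convex function on $U$ with Lipschitz constant at most 1. With $d\xi$ denoting Lebesgue measure normalized to give $U$ mass one, define

$$u_H(x)=\theta\log\int_U e^{(\langle x,\xi\rangle-H(\xi))/\theta}d\xi,\qquad H^*(x)=\max_{\xi\in U}(\langle x,\xi\rangle-H(\xi)).$$

Let $\mu_{H,x}$ be the probability measure on $U$ with the log-concave density

$$\exp\big((\langle x,\xi\rangle-H(\xi)-u_H(x))/\theta\big).\tag{2.2}$$

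For real $x$, the value $u_H(x)$ decreases when $H$ increases, and $u_{H+s}=u_H-s$ for constants $s$.

**PROPOSITION 2.2.** (i) *If $|x|\le12$, then*

$$H^*(x)-\theta(26+d\log(1/\theta))\le u_H(x)\le H^*(x).$$

(ii) *The mean and variance of $\langle v,\xi\rangle$ under $\mu_{H,x}$ are $\partial_vu_H(x)$ and $\theta\,\partial_v^2u_H(x)$. If $|x|\le12$, the variance is at least $c\theta^{2d}$.*

(iii) *The function $u_H$ extends holomorphically to $\{z\in C^d:|\operatorname{Im}z|<\theta\}$. There $|\operatorname{Im}u_H(z)|\le|\operatorname{Im}z|$, and for any two functions $H,\tilde H$ as above,*

$$|u_H(z)-u_{\tilde H}(z)|\le2\max_U|H-\tilde H|.$$

*Proof.* The upper bound in (i) is clear. Let the maximum defining $H^*(x)$ be attained at $\xi_0$. The ball $(1-\theta)\xi_0+\theta U$ lies in $U$, has measure $\theta^d$, and is within $2\theta$ of $\xi_0$. On it, $\langle x,\xi\rangle-H(\xi)\ge H^*(x)-26\theta$. This proves (i).

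The formulas in (ii) follow by differentiation. By (i), the density (2.2) is at most $e^{26}\theta^{-d}$. Hence, for suitable $c$, every slab of width $c\theta^d$ has $\mu_{H,x}$-measure at most $1/2$. This bounds the variance from below.

For $z=x+iy$ with $|y|<\theta$, the argument of the integrand defining $u_H(z)$ is at most $|y|/\theta<1$ in absolute value. The same is therefore true of the integral. Moreover, the modulus of the integral is at least $\cos1>1/2$ times the integral of the modulus. The principal logarithm thus gives the extension and the bound on its imaginary part. The last inequality follows by differentiating $u_{(1-\lambda)H+\lambda\tilde H}(z)$ with respect to $\lambda$. ∎

For a function $G$ on $[-12,12]^d$, let $\Pi_nG$ be the sum of the terms of total degree at most $n$ in its tensor product Chebyshev expansion on that cube. The operator $\Pi_n$ is linear and reproduces constants. We need the following form of a classical estimate.

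**PROPOSITION 2.3.** *Let $0<\rho\le1$. Let $G$ be real on $R^d$, holomorphic near the tube $|\operatorname{Im}z|\le\rho$, and bounded by $M$ on this tube. Then, for $n\ge2$ and $j=0,1,2$,*

$$|\partial_v^j(G-\Pi_nG)(x)|\le CM\rho^{-d-4}e^{-c\rho n},\qquad |x|\le12,\tag{2.3}$$

$$|\partial_v^2\Pi_nG(x)|\le CM\rho^{-d-4}(|x|/6)^{n-2},\qquad |x|\ge12.\tag{2.4}$$

*Proof.* Put $\tau=\rho/(24\sqrt d)$. The point $(12\cos w_1,\dots,12\cos w_d)$ lies in the tube when all $|\operatorname{Im}w_i|\le\tau$. By shifting contours, a Chebyshev coefficient of total degree $k$ is at most $2^dMe^{-\tau k}$ in modulus.

The $j$th derivative of the univariate Chebyshev polynomial of degree $k$ is bounded by $k^{2j}$ on $[-1,1]$, and hence by $k^{2j}(2R)^{k-j}$ on $[-R,R]$ for $R\ge1$. Both estimates follow on summing the series, since $\sum_k(k+1)^{d+3}e^{-\tau k/2}\le C\tau^{-d-4}$. ∎

## 3. APPROXIMATION BY QUASI-CONVEX POLYNOMIALS

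The following theorem is the principal result of the article.

**THEOREM 3.1.** *There is a constant $C_d$, depending only on $d$, with the following property. Let $n\ge3$ and $\delta_n=C_d(\log n)^3(\log\log n)^2/n$. Then there is an operator $T_n:B\to K_n$ such that, for all $f,g\in B$,*

$$\|T_n(f)-T_n(g)\|\le2\|f-g\|,\tag{3.1}$$

$$(f')_{-\delta_n}-\delta_nV(f)\le T_n(f)\le f'+\delta_nV(f)\quad\text{on }S,\tag{3.2}$$

*and*

$$\|f-T_n(f)\|\le\Delta(f)+3\omega(f,\delta_n).\tag{3.3}$$

The polynomial is obtained from a superposition of smooth steps, one for each sublevel set of $\bar f$. Such a superposition can fail to be quasi-convex where overlapping steps have different normals. Proposition 2.1 will show that, for our steps, the curvature outweighs the disagreement of the normals.

We first fix the parameters. Until the proof of Theorem 3.1, $n$ is even and sufficiently large in terms of $d$. Put $\ell=\log n$, $A=2d+7$, and

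$$\rho=\frac{C_1\ell}{n},\qquad \gamma=\frac1{576AC_0^2\,\ell\log^2\ell},\qquad \theta=\frac{2\rho}{\gamma},\qquad \delta=\theta(26+d\ell)+2\rho.$$

Here $C_1=C_1(d)\ge1$ is so large that the right side of (2.3) is at most $Mn^{-2A-3}$. We have

$$1/n\le\rho<\theta\le1/4,\qquad 12/n\le\delta<1,\qquad \delta\le C\ell^3(\log\ell)^2/n.$$

Let $\kappa=\sqrt{A\ell}/\rho$, so that $\kappa\le n$, and define the entire function

$$\Phi(w)=\pi^{-1/2}\int_{-\infty}^{\kappa w}e^{-s^2}ds.$$

Then $\Phi(-\rho)=1-\Phi(\rho)\le n^{-A}$, and

$$\Phi'(w),\ |\Phi''(w)|\le n^{3-A}\qquad\text{for real }w,\ |w|\ge\rho,\tag{3.4}$$

$$|\Phi''(w)|\le(2A\ell/\rho)\,\Phi'(w)\qquad\text{for real }w,\ |w|\le\rho,\tag{3.5}$$

$$|\Phi(w)|,\ |\Phi'(w)|\le n^{A+1}\qquad\text{for }|\operatorname{Im}w|\le\rho.\tag{3.6}$$

Given $f\in B$, write $\alpha=\inf f$, $\beta=\sup f$, and $V=\beta-\alpha$. For $\xi\in U$, let

$$k_s(\xi)=\begin{cases}-14,&s\le\alpha,\\ \sup\{\langle y,\xi\rangle:y\in S,\ f(y)<s\},&\alpha<s\le\beta,\\ 1,&\beta<s\le\beta+V/n,\\ 14,&s>\beta+V/n.\end{cases}$$

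This is nondecreasing in $s$, and convex with Lipschitz constant at most 1 in $\xi$. Define

$$H_t=\int_0^1k_{t-\tau V/n}\,d\tau,\qquad a_t=u_{H_t}-\rho,\qquad q(x)=(|x|/3)^n,$$

$$G_f=\alpha+\int_\alpha^{\beta+2V/n}\Phi(a_t)\,dt,\qquad P_f=\Pi_nG_f+Vq.$$

Since $n$ is even, $P_f$ is a polynomial of degree at most $n$. For $\lambda\ge0$ and real $s$ we have $G_{\lambda f+s}=\lambda G_f+s$, and likewise for $P_f$.

We call $f$ *normalized* if $\alpha=0$ and $\beta=1$. For normalized $f$, the map $t\mapsto H_t(\xi)$ is nondecreasing with Lipschitz constant at most $28n$. Also, $|G_f|\le n^{A+3}$ on the tube $|\operatorname{Im}z|\le\rho$, by Proposition 2.2(iii) and (3.6). Hence

$$|\partial_v^j(G_f-\Pi_nG_f)(x)|\le n^{-A},\qquad |x|\le12,\quad j=0,1,2.\tag{3.7}$$

Finally, Proposition 2.2(i) gives

$$H_t^*(x)-\delta+\rho\le a_t(x)\le H_t^*(x)-\rho,\qquad |x|\le12.\tag{3.8}$$

**PROPOSITION 3.1.** *For every $f\in B$, the polynomial $P_f$ is quasi-convex on $R^d$.*

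*Proof.* We may assume that $f$ is normalized. Fix $x$ and $v$ with $\partial_vP_f(x)=0$. It suffices to prove that $\partial_v^2P_f(x)>0$, for then $P_f$ cannot attain its maximum over a segment at an interior point.

If $|x|\ge12$, then (2.4) gives

$$|\partial_v^2\Pi_nG_f(x)|\le Cn^{A+d+7}(|x|/6)^{n-2}<(n/9)(|x|/3)^{n-2}\le\partial_v^2q(x),$$

as required. Now let $|x|\le12$, and write $a_t$ for $a_t(x)$.

The map $t\mapsto a_t$ is nonincreasing with Lipschitz constant at most $28n$. Since $H_0=-14$ and $H_{1+2/n}=14$, we have $a_0\ge1$ and $a_{1+2/n}\le-1$. Thus $I=\{t:|a_t|\le\rho\}$ is an interval $[t_0,t_1]$ inside $[0,1+2/n]$, and

$$W:=\int_I\Phi'(a_t)\,dt\ge\frac{\Phi(\rho)-\Phi(-\rho)}{28n}\ge n^{-2}.$$

Let $\mu_t=\mu_{H_t,x}$, and let $b_t$ and $\sigma_t^2$ be the mean and variance of $\langle v,\xi\rangle$ under $\mu_t$. Both are at most 1 in absolute value. By Proposition 2.2(ii), (3.4), and (3.7),

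$$\partial_v\Pi_nG_f(x)=\int_I\Phi'(a_t)b_t\,dt+R_1,\tag{3.9}$$

$$\partial_v^2\Pi_nG_f(x)=\int_I\Big(\Phi'(a_t)\frac{\sigma_t^2}{\theta}+\Phi''(a_t)b_t^2\Big)dt+R_2,\tag{3.10}$$

where $|R_1|,|R_2|\le5n^{3-A}$. We claim that

$$\Big|\int_I\Phi'(a_t)b_t\,dt\Big|\le n^{4-A}.\tag{3.11}$$

If $|x|\le2$, this follows from (3.9), because $\partial_vP_f(x)=0$ and $|\partial_vq(x)|\le n^{-A}$.

Suppose that $|x|>2$. For $t\le1+1/n$ we have $H_t\le1$, so $H_t^*(x)\ge1$ and, by (3.8), $t\notin I$. Consequently $H_t$ is constant on $U$ for every $t\in I$. The barycenter of $\mu_t$ is then a positive multiple of $x$. So the integral in (3.11) and $\partial_vq(x)$ both have the sign of $\langle x,v\rangle$. Their sum is $-R_1$, and (3.11) follows again.

We now compare the levels in $I$. For $t\in I$ we have $H_t\ge H_{t_0}$ and $a_{t_0}-a_t\le2\rho=\gamma\theta$. By (2.2),

$$\mu_t\le e^\gamma\mu_{t_0}.$$

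Put $\sigma=\sigma_{t_0}$ and $\zeta=C_0\gamma\log(1/\gamma)$. Proposition 2.1 yields

$$|b_t-b_{t_0}|\le\zeta\sigma,\qquad \sigma_t^2\ge\sigma^2/2,\qquad t\in I.$$

Since $n\theta\to\infty$, Proposition 2.2(ii) gives $\sigma\ge n^{-d}$. By (3.11), the average of $b_t$ over $I$ with weight $\Phi'(a_t)/W$ is at most $n^{6-A}\le\zeta\sigma$ in absolute value. Therefore $|b_t|\le3\zeta\sigma$ throughout $I$.

Inserting these bounds and (3.5) in (3.10), and using the convexity of $q$, we obtain

$$\partial_v^2P_f(x)\ge W\sigma^2\Big(\frac1{2\theta}-\frac{18A\ell\zeta^2}{\rho}\Big)-n^{4-A}.$$

For large $n$ we have $\log(1/\gamma)\le2\log\ell$, so the choice of $\gamma$ gives

$$\frac{18A\ell\zeta^2}{\rho}=\frac{36AC_0^2\,\ell\gamma\log^2(1/\gamma)}{\theta}\le\frac1{4\theta}.$$

Hence $\partial_v^2P_f(x)\ge n^{-2d-2}-n^{-2d-3}>0$. ∎

**PROPOSITION 3.2.** *For every $f\in B$,*

$$(\bar f)_{-\delta}-2V(f)/n\le P_f\le\bar f+2V(f)/n\quad\text{on }S.$$

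*Proof.* Let $f$ be normalized, so that $0\le\bar f\le1$, and let $x\in S$.

If $s>\bar f(x)$, then $x\in\operatorname{co}\{f<s\}$ by (1.1), and hence $k_s(\xi)\ge\langle x,\xi\rangle$ on $U$. For $t>\bar f(x)+1/n$ it follows that $H_t^*(x)\le0$, and (3.8) gives $a_t(x)\le-\rho$. Thus

$$G_f(x)\le\bar f(x)+1/n+2n^{-A}.$$

If $0<t<(\bar f)_{-\delta}(x)$, then the nonempty convex set $\{\bar f<t\}$ has distance at least $\delta$ from $x$. There is therefore a unit vector $\xi$ with $\langle x,\xi\rangle-k_t(\xi)\ge\delta$. Since $H_t\le k_t$, we have $H_t^*(x)\ge\delta$, and (3.8) gives $a_t(x)\ge\rho$. Thus

$$G_f(x)\ge(\bar f)_{-\delta}(x)-n^{-A}.$$

Finally, $\|P_f-G_f\|\le2n^{-A}$ by (3.7) and the bound $q\le3^{-n}$ on $S$. ∎

**PROPOSITION 3.3.** *For all $f,g\in B$, we have $\|P_f-P_g\|\le(1+5/n)\|f-g\|$.*

*Proof.* Let $r=\|f-g\|$ and $r'=(1+4/n)r$. We indicate dependence on the function by superscripts. The infima of $f$ and $g$ differ by at most $r$, as do their suprema, and $|V(f)-V(g)|\le2r$. Also $\{f<s\}\subset\{g<s+r\}$. Inspection of the four cases in the definition of $k_s$ gives $k^f_s\le k^g_{s+(1+2/n)r}$. Averaging, and using symmetry, we get

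$$H^g_{t-r'}\le H^f_t\le H^g_{t+r'}.\tag{3.12}$$

Fix $x\in S$. Let $\psi_f(t)$ equal $\Phi(a^f_t(x))$ on the interval of integration defining $G_f$, equal 1 to the left of it, and equal 0 to the right. Then

$$G_f(x)=\int_{-\infty}^\infty\big(\psi_f(t)-1_{(-\infty,0)}(t)\big)dt.$$

Corresponding endpoints of the intervals for $f$ and $g$ differ by at most $r'$. Together with (3.12), this gives $\psi_g(t+r')\le\psi_f(t)$ for all $t$. Hence $G_g(x)\le G_f(x)+r'$, and by symmetry

$$\|G_f-G_g\|\le r'.$$

It remains to show that $E_f=P_f-G_f$ satisfies $\|E_f-E_g\|\le r/n$. First let $f$ and $g$ be normalized. By (3.12), $|H_t^f-H_t^g|\le56nr$. Proposition 2.2(iii) and (3.6) then give $|G_f-G_g|\le n^{A+3}r$ on the tube $|\operatorname{Im}z|\le\rho$. Applying (2.3) to $G_f-G_g$, we obtain

$$\|E_f-E_g\|\le n^{-A}\|f-g\|.$$

Recall also that $\|E_f\|\le2n^{-A}$ for normalized $f$.

For nonconstant $f$, let $\hat f=(f-\inf f)/V(f)$, so that $E_f=V(f)E_{\hat f}$. If $g$ is also nonconstant, the identity

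$$V(f)(\hat f-\hat g)=(f-\inf f)-(g-\inf g)+(V(g)-V(f))\hat g$$

shows that $V(f)\|\hat f-\hat g\|\le4r$. Hence

$$\|E_f-E_g\|\le V(f)\|E_{\hat f}-E_{\hat g}\|+|V(f)-V(g)|\,\|E_{\hat g}\|\le8n^{-A}r\le r/n.$$

If one of the functions, say $g$, is constant, then $E_g=0$ and $V(f)\le2r$, and the same bound holds. ∎

*Proof of Theorem 3.1.* For large even $n$, define

$$T_n(f)=(1-5/n)\big(P_f+\Delta(f)\big)+(5/n)\inf f.$$

This belongs to $K_n$ by Proposition 3.1. The functionals $\Delta$ and $\inf$ have Lipschitz constant at most 1. By Proposition 3.3, the Lipschitz constant of $T_n$ is at most

$$(1-5/n)(2+5/n)+5/n\le2.$$

Since $\Delta(f)\le V(f)/2$, Proposition 3.2 gives $\|P_f+\Delta(f)-\inf f\|\le2V(f)$. Thus $T_n(f)$ differs from $P_f+\Delta(f)$ by at most $10V(f)/n$ on $S$. Using Proposition 3.2 again and $12/n\le\delta$, we find

$$(f')_{-\delta}-\delta V(f)\le T_n(f)\le f'+\delta V(f).$$

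Because $\|f-f'\|=\Delta(f)$, it follows that

$$\|f-T_n(f)\|\le\Delta(f)+\omega(f,\delta)+\delta V(f).$$

Every segment in $S$ can be divided into at most $2/\delta$ pieces of length at most $\delta$, so $\delta V(f)\le2\omega(f,\delta)$. This proves (3.2) and (3.3), since $\delta\le\delta_n$ for suitable $C_d$.

For large odd $n$, take $T_n=T_{n-1}$. For the finitely many remaining $n$, take $T_n(f)=\inf f$ and enlarge $C_d$ so that $\delta_n\ge2$. ∎

We remark that (3.2) places the epigraphs of $T_n(f)$ and $f'$ over $S$ within Hausdorff distance $(1+V(f))\delta_n$ of each other. If $f$ is quasi-convex, then $f'=f$. In that case (3.3) is a Jackson-type estimate, and (3.2) retains its force however discontinuous $f$ may be. The power of $n$ in (3.3) cannot be improved, as Bernstein's example $|x|$ shows.

## 4. A LOWER BOUND

In this section, we show that a second logarithm is unavoidable in (3.2), up to a factor $\log\log n$. Condition (4.1) below says that the graph of $p$ stays near the graph of $h$ with its jumps filled in. It is weaker than the corresponding form of (3.2).

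**THEOREM 4.1.** *Let $d\ge2$ and let $S$ have nonempty interior. There are $h\in K$ with $V(h)\le1$ and a constant $c_S>0$ such that the following holds for all large $n$. If a polynomial $p$ of degree at most $n$ is quasi-convex on $S$ and*

$$h_{-\varepsilon}-\varepsilon\le p\le h_{+\varepsilon}+\varepsilon\quad\text{on }S,\tag{4.1}$$

*then $\varepsilon\ge c_S(\log n)^2/(n\log\log n)$.*

We need to know how slowly a bounded polynomial leaves an interval on which it is nearly zero. Again let $\ell=\log n$, and put $\eta=e^{-10}\ell/(8n)$.

**PROPOSITION 4.1.** *Let $n$ be large and $|y_0|\le1/4$. Let $r$ be a real polynomial of degree at most $n$ with $|r|\le1$ on $[-1,1]$ and $|r|\le n^{-3/4}$ on $[y_0-\eta,y_0]$. Then $|r(y_0+\eta)|\le2n^{-1/2}$.*

*Proof.* Let $j=\lfloor\ell/10\rfloor$, and interpolate $r$ at $j+1$ equally spaced points of $[y_0-\eta,y_0]$, including the endpoints. At $y_0+\eta$, the absolute values of the Lagrange basis polynomials sum to at most $(2j)^j2^j/j!\le(4e)^j\le n^{1/4}$. So the interpolant is at most $n^{-1/2}$ in absolute value there.

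Bernstein's bound for polynomials in the complex plane gives $|r(z)|\le e^{2n|\operatorname{Im}z|}$ for $|z|\le1/2$. By Cauchy's estimate on discs of radius $R=2e^{10}\eta=\ell/(4n)$, the interpolation remainder is at most

$$e^{2nR}(2\eta/R)^{j+1}=n^{1/2}e^{-10(j+1)}\le n^{-1/2}.\qquad∎$$

*Proof of Theorem 4.1.* After a translation and a dilation, which changes $\varepsilon$ by a factor depending on $S$, we may assume that $S\supset[-1,1]^d$. The function $h$ will depend only on the first two coordinates $(x,y)$, and we restrict $p$ to that coordinate plane. For $k\ge2$, put

$$\lambda_k=(k!)^{-2},\qquad \Gamma_k=\{(x,y):y\le-\lambda_k|x|\}.$$

These convex sets increase with $k$. Let $h(x,y)=-1/k$ if $k$ is the least index with $(x,y)\in\Gamma_k$, and let $h(x,y)=0$ if there is no such index. Then $h$ is quasi-convex and $-1/2\le h\le0$.

Condition (4.1) persists when $\varepsilon$ increases. It therefore suffices to prove the bound under the assumption $\ell/n\le\varepsilon\le\ell^2/n$. For $0\le x\le1$ and $|y|\le1$, condition (4.1) implies

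$$p(x,y)\le-\frac1k+\varepsilon\qquad\text{if }y\le-\lambda_kx-2\varepsilon,\tag{4.2}$$

$$p(x,y)\ge-\frac1{k+1}-\varepsilon\qquad\text{if }y\ge-\lambda_kx+2\varepsilon.\tag{4.3}$$

Let $J=\lfloor\ell/(5\log\ell)\rfloor$. For $3\le k\le J+1$ and $0\le x\le1$, define

$$\varphi_k(x)=\max\{y\in[-1,1]:p(x,y)\le-1/k+\varepsilon\},\qquad \pi_k(x)=\varphi_k(x)+\lambda_kx.$$

The maximum exists because $y=-1$ qualifies. Since $p$ is quasi-convex, $\varphi_k$ and $\pi_k$ are concave. For large $n$ we have $1/(k(k+1))>2\varepsilon$, so (4.2) and (4.3) give $|\pi_k|\le2\varepsilon$ on $[0,1]$.

Put $x_k=6\varepsilon/\lambda_{k-1}$. These points increase with $k$, and

$$x_k\le6\varepsilon(J!)^2\le6\varepsilon n^{2/5}\le n^{-1/2},\qquad \lambda_kx_k=6\varepsilon/k^2\le\varepsilon.$$

Fix $k$ with $3\le k\le J$, and let $y_0=\varphi_k(x_k)$ and $r(y)=p(x_k,y)+1/k$. Then $|y_0|\le3\varepsilon$ and $|r|\le1$ on $[-1,1]$. Quasi-convexity gives $r\le\varepsilon$ on $[-1,y_0]$. If $y\ge y_0-\varepsilon$, then

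$$y\ge-4\varepsilon=-\lambda_{k-1}x_k+2\varepsilon,$$

so (4.3) with index $k-1$ gives $r(y)\ge-\varepsilon$. As $\eta\le\varepsilon\le n^{-3/4}$, Proposition 4.1 applies and yields

$$p(x_k,y_0+\eta)\le-1/k+2n^{-1/2}\le-1/(k+1).$$

Thus $\varphi_{k+1}(x_k)\ge\varphi_k(x_k)+\eta$, and consequently

$$\pi_{k+1}(x_k)\ge\pi_k(x_k)+\eta-6\varepsilon/k^2.$$

Concavity carries this displacement to the next scale. Indeed, the chord of $\pi_{k+1}$ over $[x_k,x_{k+1}]$ has slope at least that of the chord over $[x_{k+1},1]$, which is at least $-8\varepsilon$. Since $8x_{k+1}\le k^{-2}$ for large $n$, we obtain

$$\pi_{k+1}(x_{k+1})\ge\pi_k(x_k)+\eta-7\varepsilon/k^2.$$

Summing over $3\le k\le J$, and using $\sum_{k\ge3}k^{-2}<1/2$, gives $4\varepsilon\ge(J-2)\eta-4\varepsilon$. Hence

$$\varepsilon\ge(J-2)\eta/8\ge c\ell^2/(n\log\ell).\qquad∎$$

## 5. TWO RESTRICTIONS ON THE OPERATORS

We conclude by showing that both the constant 2 and the nonlinearity of $T_n$ are forced. The first proof adapts an example from [13].

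**PROPOSITION 5.1.** *Suppose that operators $T_n':B\to K$ have a common Lipschitz constant $L$, and that $\|f-T_n'(f)\|\to\Delta(f)$ for every Lipschitz function $f$ on $S$. Then $L\ge2$.*

*Proof.* Choose collinear points $y_1,y_2,y_3\in S$ and an affine function $w$ with $w(y_i)=i$. Let $[r_1,r_2,r_3]$ denote the continuous function of $w$ which equals $r_i$ at $i$, is linear between these nodes, and is constant on either side of $[1,3]$.

For $\tau>0$, put $f=[-1,1,-1-\tau]$ and $g=[-2,0,0]$. Then $g\in K$ and $\|f-g\|=1+\tau$. Comparison with $[0,0,-\tau]\in K$ shows that $\Delta(f)\le1$.

It follows that $p=T_n'(f)$ satisfies $p(y_2)\ge-o(1)$ and $p(y_3)\le-\tau+o(1)$. For large $n$, quasi-convexity forces $p(y_1)\ge p(y_2)\ge-o(1)$. But $T_n'(g)(y_1)\to-2$. Hence $L(1+\tau)\ge2$ for every $\tau>0$. ∎

**PROPOSITION 5.2.** *Let $d\ge2$ and let $S$ have nonempty interior. Let $L_n$ be linear operators from $B$ into the polynomials, with $L_n(f)$ quasi-convex on $S$ for all $f\in K$. Then $L_n(f)$ does not converge uniformly to $f$ for the quasi-convex function $f(x)=x_2/(2+x_1)$.*

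*Proof.* Both $f$ and $-f$ are in $K$. Hence both $p=L_n(f)$ and $-p$ are quasi-convex on $S$, and each set $S\cap\{p=t\}$ is convex.

If $p$ is not constant, consider a neighborhood of an interior point at which its gradient is nonzero. There these convex level sets are hypersurfaces, and hence pieces of hyperplanes. Being a polynomial, $p$ is constant on each of the entire hyperplanes. Hyperplanes belonging to different values are disjoint, and therefore parallel. Thus the gradient of $p$ is parallel to a fixed unit vector $w_n$ on an open set, and so everywhere.

In every case, then, $L_n(f)$ is a function of $\langle x,w_n\rangle$ for some unit vector $w_n$. Passing to a subsequence with $w_n\to w$, we see that a uniform limit depends only on $\langle x,w\rangle$ in the interior of $S$. This is false for $f$, whose gradient changes direction. ∎

## REFERENCES

1. A. BONDARENKO, A. PRYMAK, AND I. SHEVCHUK, Convex polynomial approximation on the unit ball, arXiv:2611.21329, 2026.
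2. C. BORELL, Convex measures on locally convex spaces, *Ark. Mat.* **12** (1974), 239–252.
3. S. BRAZITIKOS, A. GIANNOPOULOS, P. VALETTAS, AND B.-H. VRITSIOU, "Geometry of Isotropic Convex Bodies," Amer. Math. Soc., Providence, R.I., 2014.
4. S. BUBECK AND R. ELDAN, The entropic barrier: Exponential families, log-concave geometry, and self-concordance, *Math. Oper. Res.* **44** (2019), 264–276.
5. G. L. ILIEV, Exact estimates for partially monotone approximation, *Anal. Math.* **4** (1978), 181–197.
6. Y. KANNAI, Approximation of convex preferences, *J. Math. Econom.* **1** (1974), 101–106.
7. K. A. KOPOTUN, D. LEVIATAN, A. PRYMAK, AND I. A. SHEVCHUK, Uniform and pointwise shape preserving approximation by algebraic polynomials, *Surv. Approx. Theory* **6** (2011), 24–74.
8. A. KROÓ, On the approximation of convex bodies by convex algebraic level surfaces, *J. Approx. Theory* **162** (2010), 628–637.
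9. D. J. NEWMAN, Efficient co-monotone approximation, *J. Approx. Theory* **25** (1979), 189–192.
10. Y. PARK AND Y. KIM, Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions, arXiv:2611.24325, 2026.
11. BL. SENDOV, "Hausdorff Approximations," Kluwer, Dordrecht, 1990.
12. A. S. SHVEDOV, Coconvex approximation of functions of several variables by polynomials, *Math. USSR-Sb.* **43** (1982), 515–526.
13. V. A. UBHAYA, Uniform approximation by quasi-convex and convex functions, *J. Approx. Theory* **55** (1988), 326–336.
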